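# THE WORST-CASE HÖLDER EXPONENT OF THE AFFINE SUBFUNCTIONS IN LONGEST-EDGE BRANCH AND BOUND HAS ORDER 1/log n

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $f$ be concave on an open convex set $A\subset\mathbb R^n$. To minimize $f$ over a compact convex set $D$, Horst's algorithm [2] encloses $D$ in an $n$-simplex $S^1\subset A$ and repeatedly bisects longest edges. On each simplex it bounds $f$ from below by the affine function that agrees with $f$ at the vertices. Convergence rests on two facts about any nested sequence $S^1\supset S^2\supset\dots$ obtained in this way: the diameters tend to zero [2, Lemma 3], and the affine subfunctions $L^k$ are equicontinuous [2, Lemma 4]. We ask how far the second fact can be improved.

*Find the supremum $\alpha_n$ of the exponents $\alpha\in(0,1]$ for which every such sequence and every $f$ admit a constant $C$ with*
$$|L^k(x)-L^k(y)|\le C|x-y|^\alpha\qquad\text{for all }k\text{ and all }x,y\in S^k.\tag{H}$$

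As in [2], any longest edge may be chosen when there are several. We prove that
$$\frac{\log(2/\sqrt3)}{\log(2n+1)}\le\alpha_n\le\frac{10}{\log_2(8n)}\qquad(n\ge10).$$
The upper bound is given by an example with $f(x)=-|x|^2$. With a larger absolute constant, and for large $n$, the example can be started from the regular simplex or from the simplex proposed in [2], and it then occurs in a run of the algorithm. The example uses the freedom to choose among tied longest edges.

The underlying geometric result is that the width of $S^k$ is always at least a constant times its diameter to the power $O(\log n)$, and that this order of the exponent is attained.

For triangles, the angle bound of Rosenberg and Stenger [6] gives $\alpha_2=1$. For general $n$, Kearfott's diameter estimate [3] yields only an exponent of order $1/n$. Korotov [4] and Adiprasito, Kalmanovich and Solomon [1] recently showed that bisected tetrahedra can degenerate. In the $n$-dimensional family of Korotov and Křížek [5], the width is of the order of the squared diameter for every $n$. The higher-dimensional examples of [1] are lifted from faces of fixed dimension. To our knowledge, no example was known in which the exponent grows with $n$.

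We borrow the median estimate from [3]. From [1] we borrow the lifting of faces and the method of reading degeneration from an eigenvalue of a periodic sequence of bisections.

Four preparatory lemmata come first. The example follows, and the last section contains the theorem.

## Bisection sequences and framed simplices

**Definition 1:**
A *child* of a simplex $S$ arises by replacing one endpoint of a longest edge by the midpoint of that edge. A *bisection sequence* passes repeatedly to a child, and its members are the *descendants* of its first member. We write $d(S)$ for the diameter of $S$ and $w(S)$ for its width. For an affine function $u$ let $\operatorname{osc}_Su=\max_Su-\min_Su$. Thus $w(S)$ is the largest number for which
$$|u(x)-u(y)|\le \operatorname{osc}_Su\cdot\frac{|x-y|}{w(S)}\tag{1}$$
holds for all affine $u$ and all $x,y\in S$.

**Lemma 1** (cf. [1, Lemma 3.9])**:**
Let $F$ be a face of $S$ of positive dimension. Some descendant of $S$ has $F$ as a face and has diameter $d(F)$. Consequently every bisection sequence of $F$ can be followed on faces of a bisection sequence of $S$.

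*Proof:*
While the diameter exceeds $d(F)$, a longest edge has an endpoint outside $F$. Replace that endpoint. This stops, since diameters tend to zero along any bisection sequence. Every longest edge of $F$ is then a longest edge of the whole simplex. ∎

**Lemma 2:**
Let $S'$ be a descendant of the $n$-simplex $S$, reached by bisecting only edges longer than $\frac{\sqrt3}2d(S)$. Then $\operatorname{osc}_Su\le(2n+1)\operatorname{osc}_{S'}u$ for every affine $u$.

*Proof:*
If $z$ is the midpoint of a longest edge $xy$ and $v$ is a vertex, then
$$|z-v|^2=\tfrac12|x-v|^2+\tfrac12|y-v|^2-\tfrac14|x-y|^2\le\tfrac34d(S)^2 .$$
By convexity, $z$ is within $\frac{\sqrt3}2d(S)$ of all later vertices. So all the bisected edges join vertices of $S$, and all their midpoints are vertices of $S'$.

Start at a vertex $x_0$ of $S$. If $x_i$ is replaced, let $x_{i+1}$ be the other endpoint of the bisected edge. This vertex is replaced later or never, so the chain ends at a vertex of $S'$ after at most $n$ steps.

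Add a constant to $u$ so that $|u|\le\omega:=\frac12\operatorname{osc}_{S'}u$ on $S'$. Since $\frac12(x_i+x_{i+1})\in S'$, we have $|u(x_i)|\le2\omega+|u(x_{i+1})|$. Hence $|u(x_0)|\le(2n+1)\omega$. ∎

The next lemma allows a prescribed shape to be reached from a regular simplex.

**Lemma 3:**
Let $r\ge1$ and $N,l\le2^r$, and let $z_1,\dots,z_N\in\{0,1,\dots,2^r\}^l$. The simplex with vertices $(z_i,e_i)\in\mathbb R^l\times\mathbb R^N$ is similar to a face of a descendant of the regular simplex with $2^{7r+1}$ vertices.

*Proof:*
For a family $X=(x_i)$ let $\Sigma(X,\varepsilon)$ be the simplex with vertices $(x_i,\sqrt\varepsilon\,e_i)$. We must reach $\Sigma((2^{-r}z_i),4^{-r})$ up to similarity. By Lemma 1 we may pass to a face at any time.

*Reduction to zeros and ones.* Let $Q$ be a power of two. Let $X$ consist of at most $Q$ points of $[0,1]^Q$ whose coordinates are multiples of $2^{-j}$, with $j\ge1$. Write $x_i=\frac12(x_i'+x_i'')$, where $x_i',x_i''\in[0,1]^Q$ have coordinates that are multiples of $2^{1-j}$. The rows of a Hadamard matrix give words $t_i\in\{0,1\}^{2Q}$ at mutual Hamming distance $Q$. Let $X^*$ consist of the pairs of points
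$$(x_i',t_i),\qquad(x_i'',\mathbf 1-t_i).$$

In $\Sigma(X^*,2\varepsilon)$, the edge joining a pair has squared length at least $2Q+4\varepsilon$. Every other edge has squared length at most $2Q+4\varepsilon$, and so has every edge at the midpoint of a pair. The pairs can therefore be bisected in order of decreasing length. Their midpoints span a face congruent to $\Sigma(X,\varepsilon)$.

After padding with zero coordinates, $X^*$ is a family of the same kind, with $4Q$ and $j-1$ in place of $Q$ and $j$. Start with $Q=2^r$ and apply this $r$ times. It remains to reach $\Sigma(X,2^{-r})$ for at most $Q=8^r$ points $x_i\in\{0,1\}^Q$.

*The case of zeros and ones.* Take the regular simplex spanned by unit coordinate vectors, and identify a set of its vertices with its barycentre. Two sets of size $2^j$ have squared distance at most $2^{1-j}$, with equality if they are disjoint. A set of size $2^{j+1}$ is closer than this to every set of size $2^j$ or $2^{j+1}$.

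Suppose that all current vertices are sets of size $2^j$. We may then replace any number of them by their unions with disjoint partners, provided the partners are not themselves replaced. We keep the face spanned by the new vertices and call this a *stage*.

Put $K=2^{r-1}Q$. Choose disjoint sets of initial vertices as follows:

- a single vertex $v_{ic}$ for each point $i$ and coordinate $c$;
- for each $c$, blocks of sizes $1,2,4,\dots,K/2$;
- for each $c$, two blocks $B_{c,0}$ and $B_{c,1}$ of size $K$.

This needs at most $Q^2+3KQ\le2^{7r+1}$ vertices.

In successive stages, unite $v_{ic}$ with the blocks of sizes $1,2,\dots,K/2$ belonging to $c$, and then with $B_{c,x_{ic}}$. Meanwhile the blocks needed later are assembled by pairing. In $\log_2Q$ further stages, unite by pairing the $Q$ disjoint sets that belong to the same $i$.

The final sets have equal size. Those for $i\ne j$ have a symmetric difference of size
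$$2K|x_i-x_j|^2+2Q=2K\bigl(|x_i-x_j|^2+2\cdot2^{-r}\bigr).$$
Their barycentres therefore span a simplex similar to $\Sigma(X,2^{-r})$. ∎

**Definition 2:**
A *framed simplex of size* $\lambda$ has three vertices $a,b,o$ that form an equilateral triangle of side $\lambda$, called the *frame*. Each remaining vertex is $a+\lambda v$ or $b+\lambda v$, with $v$ orthogonal to the plane of the frame. We say that it lies *over* $a$ or $b$ with *offset* $v$, and we refer to it by its offset.

**Lemma 4:**
In a framed simplex, assign to each offset $p$ over $a$ an offset $g(p)$ over $b$. Assume:

(i) all offsets and all sums $p+g(p)$ have squared norm at most $3/5$;

(ii) $|v-v'|^2\le1+\max(|v|^2,|v'|^2)$ whenever $v$ and $v'$ lie over the same corner;

(iii) $|p-g(p)|\ge\max(|p|,\,|v|,\,|p-v|)$ for every $p$ over $a$ and every $v$ over $b$.

Then there is a framed descendant of half the size, with frame $b,\frac12(a+b),\frac12(o+b)$. Each $p$ over $a$ has become $p+g(p)$ and lies over $\frac12(a+b)$. Each $v$ over $b$ is unchanged and lies, as we choose, over $\frac12(a+b)$ or $\frac12(o+b)$.

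*Proof:*
Let $\lambda=1$, and proceed in three phases.

1. In order of decreasing $|p-g(p)|$, replace $a+p$ by the midpoint of its edge to $b+g(p)$.
2. In order of decreasing $|v|$, replace $b+v$ by the midpoint of its edge to $a$ or to $o$.
3. Replace $a$ by $\frac12(a+b)$, and then $o$ by $\frac12(o+b)$.

The squared lengths bisected are $1+|p-g(p)|^2$, $1+|v|^2$ and $1$, respectively. By (ii) and (iii), each is maximal among the edges that join two vertices not yet replaced.

A new vertex is the midpoint of a side of the frame plus $v'/2$, where $|v'|^2\le3/5$. Its squared distance is at most $\frac34+\frac3{20}<1$ from the old corners, and at most $\frac14+\frac35<1$ from other new vertices. Its squared distance from an unreplaced vertex with offset $v$ is
$$\tfrac14+|v-v'/2|^2\le\tfrac14+|v|^2+\tfrac35+\tfrac3{20}=1+|v|^2 .$$
So every bisected edge is a longest edge. ∎

We call this procedure a *round*. After a round, the surviving corner $b$ is renamed $o$, and the two midpoints receive the names $a$ and $b$ in either order.

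## Description of the example

Fix $m\ge2$. The example has $m$ *moving* offsets $p_1,\dots,p_m$ and $2m+2$ *fixed* offsets $g_0,\dots,g_m,h_0,\dots,h_m$. In each cycle, every moving offset but the last is averaged with its successor, which nearly annihilates an alternating combination of them. The fixed offsets then restore the original arrangement.

We first describe a model in which the cycle closes exactly. Its vertices need not be affinely independent, which does not affect Lemma 4.

**Step 0:**

0.1. Choose $u_1,\dots,u_4\in\mathbb R^3$ with $|u_i|^2=\frac38$ and $\langle u_i,u_j\rangle=-\frac18$ for $i\ne j$. Put $q=u_1+u_2=-u_3-u_4$, so that $|q|^2=\frac12$.

0.2. Choose an orthonormal basis $\xi_0,\dots,\xi_m,\eta_1,\dots,\eta_m$ of $\mathbb R^{2m+1}$. Put
$$X_i=\Bigl(1-\frac i{1000m}\Bigr)\xi_i\quad(1\le i\le m),\qquad Y_i=\tfrac12(X_i+X_{i+1})\quad(1\le i<m),\qquad Y_m=\tfrac34\xi_0 .$$

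0.3. Write $[u;\xi]$ for $(u,\xi/20)\in\mathbb R^{2m+4}$, and call $u$ its *coarse* part and $\xi$ its *fine* part. For $1\le i\le m$ put $p_i=[(-1)^{m-i}q;X_i]$ and
$$g_i=[u_1;\eta_i-Y_i],\qquad h_i=[u_2;X_{m+1-i}-\eta_i]\qquad(i\text{ odd}),$$
$$g_i=[u_3;\eta_i-Y_i],\qquad h_i=[u_4;X_{m+1-i}-\eta_i]\qquad(i\text{ even}).$$
Finally put $g_0=[u_3;-X_m]$ and $h_0=[u_4;2Y_m]$. Place all offsets over $b$.

**Step 1:**
For $i=1,\dots,m-1$ in turn, bisect the edge $p_ip_{i+1}$ and replace $p_i$, which becomes $[0;Y_i]$. Then perform a round that leaves $p_m$ over $a$ and all other offsets over $b$.

**Step 2:**
Perform a round with $g(p_m)=g_0$ that leaves all offsets over $b$. Now $p_m=[-u_4;0]$.

**Step 3:**
Bisect the edge $p_mh_0$ and replace $p_m$, which becomes $[0;Y_m]$. Then perform a round that leaves the moving offsets over $a$ and the fixed ones over $b$.

**Step 4:**
Perform a round with $g(p_i)=g_i$ for all $i$, again leaving the moving offsets over $a$ and the fixed ones over $b$. Now $p_i$ is $[u_1;\eta_i]$ or $[u_3;\eta_i]$.

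**Step 5:**
Perform a round with $g(p_i)=h_i$ for all $i$ that leaves all offsets over $b$. Now $p_i=[(-1)^{i-1}q;X_{m+1-i}]$. Rename $p_i$ as $p_{m+1-i}$ and return to Step 1.

One cycle divides the size by $32$ and reproduces the model. On arbitrary offsets the same operations leave the fixed offsets unchanged and act on the moving ones by
$$p_j\longmapsto\sum_{k=1}^mB_{jk}p_k+F_j .\tag{2}$$
Here $B_{jk}=\frac12$ if $j+k\in\{m+1,m+2\}$, and $B_{jk}=0$ otherwise. Moreover $F_{m+1-i}=g_i+h_i$ for $1\le i<m$, and $F_1=g_m+h_m+\frac12(g_0+h_0)$.

The matrix $B$ is symmetric. The matrix $4B^2$ is tridiagonal, with diagonal $(1,2,\dots,2)$ and off-diagonal entries $1$. For $\theta=2j\pi/(2m+1)$ it has the eigenvector $(\sin(m+1-k)\theta)_k$, with eigenvalue $2+2\cos\theta$. So the eigenvalues of $B$ have the moduli $\cos\frac{j\pi}{2m+1}$, $j=1,\dots,m$. In particular
$$\|B\|\le1-\frac2{9m^2},\qquad\text{and the smallest modulus is }\ s=\sin\frac{\pi}{4m+2}.\tag{3}$$

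**Lemma 5:**
There is an absolute constant $\varepsilon_0>0$ with the following property. Let a framed simplex have all its offsets over $b$, each within $\varepsilon_0m^{-4}$ of the corresponding model offset. The ambient space may have any larger dimension. Then Steps 1–5 can be repeated forever, and every bisected edge is a longest edge.

*Proof:*
We first treat the model, at size $1$. Fine parts have norm at most $\frac32$, so they contribute less than $\frac1{40}$ to any squared distance. Coarse squared distances are multiples of $\frac18$. A comparison is therefore decided by the coarse parts unless these tie. We use
$$|u_i-u_j|^2=1,\quad|u_i+u_j|^2=\tfrac12\quad(i\ne j),\quad|2u_i|^2=\tfrac32,\quad|2q|^2=2,\quad|{\pm q}-u_i|^2\in\{\tfrac38,\tfrac{11}8\}.$$

Condition (i) of Lemma 4 is clear. Whenever a round starts, all coarse parts lie in $\{0,u_1,\dots,u_4,q\}$. Condition (ii) then follows from $1<1+\frac38$ and $\frac{11}8<1+\frac12$.

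In Step 1, edges between $q$ and $-q$ have coarse squared length $2$, and all other edges have at most $\frac32$. When $p_i$ is due, the offsets with coarse part $\pm q$ are $p_i,\dots,p_m$. Among these, the pair $p_i,p_{i+1}$ has the largest fine squared distance, by a margin of at least $1/(1000m)$.

In Step 3, edges between $-u_4$ and $u_4$ have coarse squared length $\frac32$, and all others have at most $\frac{11}8$.

In Steps 2, 4 and 5, the coarse value of $|p-g(p)|^2$ is $\frac{11}8$, $\frac38$ and $1$, respectively. It is at least the coarse value of each competitor in (iii). Ties occur only with $|p-v|^2$ for other fixed offsets $v$ and, in Step 4, with $|v|^2$ for fixed offsets $v$.

The following table resolves the ties of Steps 2–5. It lists fine squared distances, computed with $\xi_i$ in place of $X_i$. This substitution changes each of them by less than $\frac1{100}$.

| Step | Fine part of the moving offset | Partner | To the partner | To any other fixed offset, at most |
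|---|---|---|---|---|
| 2 | $X_m$ | $g_0$ | $4$ | $7/2$ |
| 3 | $0$ | $h_0$ | $9/4$ | $2$ |
| 4 | $Y_i$, $i<m$ | $g_i$ | $3$ | $11/4$ |
| 4 | $Y_m$ | $g_m$ | $13/4$ | $41/16$ |
| 5 | $\eta_i$ | $h_i$ | $5$ | $13/4$ |

The fine squared norms of the fixed offsets are at most $\frac94<3$, which settles the remaining tie in Step 4. Thus all required inequalities hold in the model with slack at least $10^{-6}/m$, apart from comparisons of an edge with itself.

Now perturb each initial offset by at most $\varepsilon$. The errors of the moving offsets obey (2), with a forcing term of Euclidean norm at most $3\varepsilon\sqrt m$. By (3), they remain $O(\varepsilon m^{5/2})$ at all times, with an absolute constant. For $\varepsilon=\varepsilon_0m^{-4}$ and small $\varepsilon_0$, the slack is never used up. The frame stays exactly equilateral and the offsets stay exactly orthogonal to it, so Lemma 4 continues to apply. ∎

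Let $\nu\ne0$ be an eigenvector of $B$ whose eigenvalue $\kappa$ has $|\kappa|=s$. At the start of a cycle put
$$y=\sum_j\nu_jp_j-\frac1{1-\kappa}\sum_j\nu_jF_j=:\sum_vc_v\,v .$$
The last sum runs over all $3m+2$ offsets, and its coefficients do not depend on the cycle. By (2), *each cycle multiplies $y$ by $\kappa$*.

Since $\|B\|<1$, the moving offsets at the start of a cycle converge to $(I-B)^{-1}F$. Hence $\sum_vc_v|v|^2$ tends to a limit, which we call $E$.

**Lemma 6:**
For every $m\ge2$ there is a framed $(3m+4)$-simplex $T$ that satisfies the hypothesis of Lemma 5 and has $E\ne0$. It is similar to a face of a descendant of a regular simplex with at most $C_0m^{35}$ vertices, where $C_0$ is an absolute constant.

*Proof:*
Let $R$ be a power of two, and put $\ell=\sqrt{2R^2+4}$. Let $\epsilon_a,\epsilon_b,\epsilon_o$ be the unit vectors of $\mathbb R^3$. For each model offset $v$, round $\ell v$ to an integer vector $\hat v$. Take the integer points
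$$(R\epsilon_x,\epsilon_x,0)\quad(x=a,b,o),\qquad\quad(R\epsilon_b,2\epsilon_b,\hat v),$$
and append to each its own unit vector, as in Lemma 3. The resulting points are affinely independent and span $T$.

The first three form an equilateral triangle of side $\ell$. Every other vertex differs from $b$ by $(0,\epsilon_b,\hat v,e_v-e_b)$. This vector has inner product $-1+1=0$ with both $a-b$ and $o-b$. So $T$ is framed, and its offsets are within $O(\sqrt m/R)$ of the model.

Choose $i\ge1$ with $\nu_{m+1-i}\ne0$, so that $c_{g_i}=c_{h_i}\ne0$. Add $te$ to $\hat g_i$ and subtract it from $\hat h_i$, where $e$ is a unit coordinate vector and $t\in\{-1,0,1\}$. This leaves $F$ unchanged, and with it the limits of the moving offsets. As a function of $t$, the number $E$ is therefore a quadratic polynomial with leading coefficient $2c_{g_i}/\ell^2\ne0$. One of the three choices gives $E\ne0$.

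Finally, take $R$ between $C_1m^5$ and $2C_1m^5$, for a large absolute constant $C_1$. Then Lemma 5 applies. After a translation, Lemma 3 applies with $2^r=4R$. ∎

## Main properties of the affine subfunctions

**Theorem**

a) Let $\beta=\log(2n+1)/\log(2/\sqrt3)$. Every bisection sequence of $n$-simplices satisfies
$$w(S^k)\ge\frac{w(S^1)}{2n+1}\Bigl(\frac{d(S^k)}{d(S^1)}\Bigr)^{\beta}.$$
If $f$ has Lipschitz constant $\Lambda$ on $S^1$, then for all $k$ and all $x,y\in S^k$,
$$|L^k(x)-L^k(y)|\le\frac2{\sqrt3}\,\Lambda\,d(S^1)\Bigl(\frac{|x-y|}{w(S^1)}\Bigr)^{1/\beta}.$$
A function that is concave on an open convex set containing $S^1$ has such a constant.

b) Let $n\ge10$ and $\gamma=\frac15\log_2(8n)$. There are a bisection sequence of $n$-simplices and a constant $C$ such that
$$w(S^k)\le C\,d(S^k)^\gamma\quad\text{for infinitely many }k.$$
For this sequence and $f(x)=-|x|^2$, property (H) fails for every $\alpha\in(0,1]$ with $\alpha>2/\gamma$.

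c) There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$, the conclusions of b) hold with $\gamma=c\log n$ for a sequence starting from the regular $n$-simplex. They also hold for a sequence starting from $\operatorname{conv}\{0,e_1,\dots,e_n\}$.

d) Let $\tilde x$ be the limit point of the latter sequence. Apply the algorithm of [2] to $f(x)=-|x|^2$ on $D=\{x:0\le x\le\tilde x\}$, with the starting simplex of its Step 0.1. If ties between longest edges are resolved suitably, the algorithm bisects every member of that sequence.

*Proof:*

a) Put $k_0=1$, and let $k_{j+1}$ be the first index $k$ with $d(S^k)\le\frac{\sqrt3}2d(S^{k_j})$. Suppose $k_j\le k<k_{j+1}$. Applying Lemma 2 $j+1$ times gives
$$w(S^1)\le(2n+1)^{j+1}w(S^k).$$
Also $(2n+1)^j=(2/\sqrt3)^{j\beta}\le(d(S^1)/d(S^k))^\beta$. This proves the first inequality.

Next, $\operatorname{osc}_{S^k}L^k\le\Lambda d(S^k)$. By (1),
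$$|L^k(x)-L^k(y)|\le\Lambda d(S^k)\min\Bigl(1,\frac{|x-y|}{w(S^k)}\Bigr)\le\Lambda d(S^k)\Bigl(\frac{|x-y|}{w(S^k)}\Bigr)^{1/\beta}.$$
Insert the first inequality, and use $(2n+1)^{1/\beta}=2/\sqrt3$.

b), c) Suppose that a descendant of $S^1$ has a face $T_0$ similar to the simplex $T$ of Lemma 6. Let $T_t$ be the result of $t$ cycles. Its size is $\lambda_t=32^{-t}\lambda_0$. By Lemma 1, there is a bisection sequence in which each $T_t$ is a face of some $S^k$ with
$$d(S^k)=d(T_t)\ge\lambda_t .$$

Let $b_t$ be the corner $b$ of $T_t$, and let $x$ be the barycentre of $T_t$. Put
$$x'=x+\tau\lambda_t\sum_vc_vv .$$
In passing from $x$ to $x'$, the barycentric coordinate of the vertex $b_t+\lambda_tv$ changes by $\tau c_v$. That of $b_t$ changes by $-\tau\sum_vc_v$. Hence $x'\in T_t$ for a small $\tau>0$ independent of $t$. Since each cycle multiplies $y$ by $\kappa$,
$$|x'-x|=C_2\,(s/32)^t ,$$
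where $C_2$ does not depend on $t$.

Put $\gamma_m=\frac15\log_2(32/s)$. Apply (1) to a barycentric coordinate of $S^k$ for which $c_v\ne0$. This gives
$$w(S^k)\le\frac{|x'-x|}{\tau|c_v|}\le C\,d(S^k)^{\gamma_m}.$$

For $f(x)=-|x|^2$ we have
$$L^k(x')-L^k(x)=\tau\sum_vc_v\bigl(f(b_t+\lambda_tv)-f(b_t)\bigr)=-2\langle b_t,x'-x\rangle-\tau\lambda_t^2\bigl(E+o(1)\bigr).$$
The points $b_t$ are bounded and $E\ne0$. So (H) with $\alpha\le1$ implies $32^{-2t}=O((s/32)^{\alpha t})$, that is, $\alpha\le2/\gamma_m$. By (3),
$$\gamma_m\ge\tfrac15\log_2(40m+20).$$

For b), take $m=\lfloor(n-4)/3\rfloor\ge2$, and let $S^1$ be any $n$-simplex that has $T$ as a face. Then $40m+20\ge8(3m+6)\ge8n$.

For c), both starting simplices have a regular face with $n$ vertices. Take $m=\lfloor(n/C_0)^{1/35}\rfloor$ and use Lemmata 1 and 6.

d) The point $\tilde x$ lies in all the frames, and hence in $\operatorname{conv}\{e_1,\dots,e_n\}$. So $\max_D\sum x_i=1$, and Step 0.1 of [2] produces $S^1=\operatorname{conv}\{0,e_1,\dots,e_n\}$. The point $\tilde x$ is the only minimizer of $f$ on $D$.

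We claim that $\tilde x$ is not a vertex of any descendant of $S^1$. Otherwise it would have dyadic barycentric coordinates in $S^1$. It would then have dyadic coordinates in the frame of $T_0$, because a bisection transforms barycentric coordinates by an integer matrix. After $j$ rounds, the frame is a cell of the standard subdivision of the first frame into $4^j$ triangles. So $\tilde x$ would be a corner of all late frames. This is impossible, since no corner survives two rounds.

As $f$ is strictly concave, every affine subfunction on a descendant containing $\tilde x$ is strictly below $f$ at $\tilde x$. Two facts now follow from the Theorem of [2]. The algorithm does not stop, since it could stop only at $\tilde x$ with equality there. Therefore its lower bounds tend to $f(\tilde x)$.

If a member $S^k$ were generated but never bisected, these bounds would stay at or below $L^k(\tilde x)<f(\tilde x)$. Hence every generated member is eventually bisected. Choosing the prescribed longest edge each time generates the whole sequence. ∎

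For large $n$, the proof also shows that the gradients of the affine subfunctions of $-|x|^2$ are at least a positive constant times $d(S^k)^{2-\gamma}$ for infinitely many $k$.

The theorem determines the order of $\alpha_n$, but not the constant. We have also not shown that the same order occurs for every rule of resolving ties, or on an open set of starting simplices.
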